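# The wiring cost of synchronised oscillations in one-dimensional neuromorphic networks with long-range interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of a directed chain of noisy Wilson–Cowan units show that long-range links can phase-lock the units. We determine how much wire synchronisation needs. Place $\Omega$ patches of stochastic neurons, of fixed volume, at consecutive points of a line. Call a patch synchronised if its activity has a detectable timing relation with that of a patch at distance at least $\sqrt\Omega$. For arbitrary weights and bounded activation rates, we prove that each synchronised patch costs at least $(1-o(1))\log^*\Omega$ units of wire as $\Omega\to\infty$, where $\log^*$ is the iterated logarithm. The bound is attained, constant included. For activation functions that are linear on an interval around the resting point, we construct networks with tuned weights of both signs and wire length $(1+o(1))\,\Omega\log^*\Omega$, in which almost all patches lock to one rhythm. Any gain above one suffices, whereas for gain below one each synchronised patch costs at least a power of $\Omega$. All proofs concern the full master equation.

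## I. Introduction

Distant groups of neurons often oscillate with a stable phase relation, although each group is noisy. Long-range connections are the usual explanation. They are also expensive, because axons take space and energy, and neural architecture is widely viewed as a compromise between coordination and wiring cost [1,2].

This compromise has mostly been studied numerically or through linear stability. Shortcuts improve the synchronisability of a lattice [3]. In simulated interneuron networks, a small fraction of long axons gives the best ratio of synchrony to wire length [2]. Optimising a Laplacian eigenvalue ratio under a wire budget produces broad distributions of link lengths [4]. None of these results says how much wire is necessary or sufficient in a large network with fixed noise.

The stochastic Wilson–Cowan model [5] is a natural setting for that question. Fanelli et al. [6] showed that a directed chain of such units amplifies its own finite-size noise into large oscillations. Apicella, Busiello, Scarpetta and Suweis [7] added long-range links to the chain. They observed phase locking, which the bare chain did not show, and found that a few strong links could produce it without destroying the amplification. Their simulations leave three questions open. Are long-range links necessary, whatever the parameters? How much long-range wiring does a long chain need? Does amplification help?

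Statistical mechanics gives partial answers. Phase fluctuations are expected to destroy collective oscillations in low dimension [8]. Mountford [9] and Ramírez and Varadhan [10] proved that infinite one-dimensional particle systems with finite range have no time-periodic laws. Köppl and Jahnel [11] constructed periodic examples using interactions of infinite range. For weak noise, the dependence of collective phase diffusion on a directed topology is known [12]. As far as we know, neither a superlinear lower bound nor a near-linear upper bound on the wire length has been proved.

In this work we find the minimal wire length on a line, to leading order. To synchronise a fraction $f$ of $\Omega$ nodes, a length $(f-o(1))\,\Omega\log^*\Omega$ is necessary for every network with bounded activation rates, including the long-range model of [7]. A length $(f+o(1))\,\Omega\log^*\Omega$ is sufficient, with suitably chosen signed weights, if the activation function has a linear piece and the gain may exceed one. With gain below one, the cost per node is at least a power of $\Omega$.

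Several ideas come from earlier work. Comparing a process with a time-changed copy goes back to [9,10], and the entropy estimate is related to proofs of the Mermin–Wagner theorem [13]. Tsirelson [14] used an inhomogeneous hierarchy to store a bit in one dimension. Iterated logarithms arise from recursive shortcutting of a path in [15], for a different cost and without noise. The result for gain below one combines Dobrushin's contraction argument with a length–depth estimate of the kind proved in [16].

Section II defines the model and the measures of cost and synchrony. Section III states the results and explains the mechanisms, and Section IV discusses their scope. The proofs are in Appendices A–C.

## II. The Model

The nodes sit at the points $1,\dots,\Omega$. Each node holds finitely many populations of neurons, and $n_i(t)$ lists the numbers of active neurons at node $i$. Every active neuron deactivates at rate $1$. The activation rates of the populations at node $i$ are arbitrary non-negative functions of the current configuration, with sum at most $V$. We call this a *birth–death network*.

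There is a link $j\to i$ if the rates at $i$ depend on $n_j$. The *wire length* is
$$\mathcal W=\sum_{j\to i}|i-j| .$$
The model of [7], with equal volumes and a common inhibitory fraction, is a birth–death network for every adjacency matrix and all couplings $r_i,D_i$. Our $V$ is then twice the patch volume.

A *Wilson–Cowan network* is the special case with one population per node, $V\ge1$, and activation rate $VF(s_i)$, where
$$s_i=\sum_jW_{ij}u_j,\qquad u_j=\frac{n_j}{V}-\frac12 .$$
Here $F:\mathbb R\to[0,1]$ is $1$-Lipschitz and the weights may have either sign. The *gain* is $\max_i\sum_j|W_{ij}|$. If it is below one, every perturbation shrinks as it crosses the links, so nothing is amplified.

We build the process as follows. Each node receives *proposals* at the times of a Poisson process of rate $V$. A proposal carries a uniform mark and an exponential lifetime of mean one. The mark and the current rates decide whether it activates a neuron, and in which population. The neuron then stays active for that lifetime.

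At any time, the number of living proposals at a node is Poisson with mean $V$, and it bounds the number of active neurons. There are times at which no proposal is alive anywhere. Hence the stationary process is unique and is a function of the proposals. We always work with this process.

To measure synchrony, fix a recording time $T$ and ask whether delaying one of two recordings can be detected:
$$\mathcal D_{ij}=\sup_{0\le\tau\le T}d_{\rm TV}\Big(\big(n_i(t),n_j(t)\big)_{0\le t\le T},\ \big(n_i(t),n_j(t+\tau)\big)_{0\le t\le T}\Big).$$
Here $d_{\rm TV}$ is the total variation distance between the two laws. The index $\mathcal D_{ij}$ is non-decreasing in $T$. If it is small, no statistic of the recordings distinguishes them from time-shifted surrogates.

This applies in particular to phase locking. We extract phases from a finite window, in the spirit of [17], instead of using the Hilbert transform as in [7]:
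$$\phi_i(\tau)=\arg\int_0^Tu_i(t+\tau)e^{-\mathrm i\omega t}dt,\qquad \Gamma_{ij}(\tau)=\mathbb E\,e^{\mathrm i[\phi_i(0)-\phi_j(\tau)]}.$$
The phase locking value is $|\Gamma_{ij}(0)|$, and for $0\le\tau\le T$,
$$|\Gamma_{ij}(\tau)-\Gamma_{ij}(0)|\le2\mathcal D_{ij}.\tag{1}$$

Given a threshold $\sigma>0$, node $j$ is *synchronised* if $\mathcal D_{ij}\ge\sigma$ for some $i$ with $|i-j|\ge\sqrt\Omega$. We write $\mathcal N$ for the number of synchronised nodes. Finally, $\log^*\Omega$ is the number of times that $\log_2$ must be applied to $\Omega$ to reach a value at most $1$.

## III. Results

### A. Long-range interactions are necessary

The first estimate says that short links carry timing information over a limited distance.

**Proposition 1.** Consider a birth–death network. Let $L,R\ge1$ be integers, and let $j\in I_0\subset\dots\subset I_{2R}$ be intervals of integers such that

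1. $I_{r+1}$ extends $I_r$ by at least $L$ sites on each side, and $|I_r|\le A(r+1)$;
2. every link with exactly one end in $I_r$ has length at most $L$.

Then, for every node $i\notin I_{2R}$ and every $R_0>0$ with $R_0+8LVT<R$,
$$\mathcal D_{ij}\le2^{2-R_0}+TV\left(\frac{2LA}{\log\frac{R+2}{R_0+8LVT+2}}\right)^{1/2}.\tag{2}$$

For the bare chain, take $L=1$, $I_r=[j-r,j+r]$ and $R_0=\sqrt R$. This gives $\mathcal D_{ij}=O((\log|i-j|)^{-1/2})$. So the absence of locking reported in [7] holds at long distance for all parameters, including the strongly nonlinear regime.

By (2), links of length $L$ can keep time over at most $\exp(O(L^2))$ sites. Beyond that distance a new layer of longer links is needed, and it must run along nearly all of the synchronised region. About $\log^*\Omega$ such layers fit between the scales $1$ and $\Omega$.

**Theorem 1.** Fix $V,T,\sigma>0$. Every birth–death network on $\Omega$ nodes satisfies
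$$\mathcal W\ge(1-o(1))\,\mathcal N\log^*\Omega ,$$
where the $o(1)$ term is uniform over networks. The bound also holds if $\mathcal W$ counts only links longer than $\log^*\Omega$.

In particular, a network with bounded wire length per node synchronises only $o(\Omega)$ nodes. This covers a chain with any fixed number of long-range links, however long or strong they are.

### B. Adding long-range interactions optimally

For comparison, a binary distribution tree laid along the line already has length of order $\Omega\log\Omega$. To do better we assume that, for some $s_0>0$,
$$F(s)=\tfrac12+s\qquad\text{for }|s|\le s_0.\tag{3}$$
This includes the saturating linear function. It also includes arbitrarily small uniform perturbations of the logistic function $1/(1+e^{-4s})$, though not the logistic function itself.

**Theorem 2.** Let $F$ satisfy (3) and let $g>1$. There are constants $\omega,C>0$ and, for every large $\Omega$, a Wilson–Cowan network with gain at most $g$ and
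$$\mathcal W\le(1+o(1))\,\Omega\log^*\Omega ,$$
which contains a set of $(1-o(1))\Omega$ nodes with the following property. Fix any $V\ge1$ and any positive multiple $T$ of $2\pi/\omega$. Then, uniformly over all $i,j$ in this set and $0\le\tau\le T$,
$$\big|\Gamma_{ij}(\tau)-e^{-\mathrm i\omega\tau}\big|\le C(VT)^{-1/4}+o(1).\tag{4}$$

Thus almost all nodes share one frequency and one phase, and their phase locking value is close to one when $VT$ is large. There is no external drive. The common oscillation is sustained by noise, and its amplitude stays of order one for every $V$.

The network is built from directed chains of resonators. Neighbouring resonators are joined by a single long link. The memory of the $j$th resonator is proportional to the largest power of two dividing $j$. Noise that has travelled $d$ steps has therefore passed a filter of bandwidth about $1/d$, and the accumulated noise grows only polylogarithmically. A chain can then have $2^S$ steps while its average cost per step, apart from the long link, is polynomial in $S$. Each gap between resonators contains a smaller copy of the construction, and each level of this hierarchy uses one unit of wire per node.

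**Corollary.** Let $F$ satisfy (3). Fix $g>1$, $V\ge1$, $f,\sigma\in(0,1)$ and a sufficiently large $T$. Among Wilson–Cowan networks with gain at most $g$ and at least $f\Omega$ synchronised nodes, the minimal wire length is
$$(f+o(1))\,\Omega\log^*\Omega .$$

*Proof.* The lower bound is Theorem 1. For the upper bound, place the network of Theorem 2 on the first $\lfloor f'\Omega\rfloor$ sites, with $f'>f$ arbitrarily close to $f$. Equations (1) and (4) at $\tau=\pi/\omega$ give $\mathcal D_{ij}\ge\sigma$ when $T$ is a large multiple of the period, and hence for all larger $T$. ∎

### C. The role of amplification

**Theorem 3.** Fix $g<1$, $V\ge1$ and $T,\sigma>0$. There are $c,\alpha>0$ such that, for large $\Omega$, every Wilson–Cowan network with gain at most $g$ satisfies
$$\mathcal W\ge c\,\mathcal N\,\Omega^{\alpha}.$$

For activation functions satisfying (3), the cost per synchronised node therefore drops from at least a power of $\Omega$ to $\log^*\Omega$ as the permitted gain crosses one.

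## IV. Discussion and Conclusion

The three questions raised by [7] have definite answers on a line. Long-range links are necessary for every choice of parameters. The wire needed per synchronised node diverges, but for the activation functions (3) it need only diverge like $\log^*\Omega$. This economy is impossible when the gain is below one.

The lower bound uses only the spatial layout and the fact that neurons switch at random times with bounded rates. No choice of weights, signs, cycles or non-normality can evade it.

The upper bound is more restricted. It uses the linear piece (3), precisely tuned weights, and nodes whose outgoing weights have both signs. It does not cover the exact logistic function or the equal-weight random ensemble of [7]. For those models we prove only the lower bound, and whether the logistic function attains it remains open. The results are asymptotic, and the construction needs extremely large $\Omega$. As in [7], links have no conduction delay.

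## Appendix A: The lower bound

### 1. Proof of Proposition 1

Put $v=2LV$. A *border node* of a set is a node of the set that receives a link from outside it. By the hypotheses, $I_r$ has at most $2L$ border nodes, and none lies in $I_{r-1}$. The same holds for the complements $O_r=I_{2R-r}^c$, $0\le r\le R$. Note that $i\in O_0$ and that $I_R\cap O_R=\emptyset$.

*Localisation.* Start at a time $-t_0$ in the stationary state. Let $r(t)$ be a non-increasing function with values in $\{0,\dots,R\}$. Let $X^r$ use the same initial neurons, lifetimes and proposals as the true process, but live only on $I_{r(t)}$, treating the other nodes as empty. Define $\tilde X^r$ in the same way on $O_{r(t)}$.

We claim that if
$$r(t)\ge R_0+2v(t_1-t)\quad\text{on }[-t_0,t_1],\tag{5}$$
then $X^r_j=n_j$ on this interval, except with probability $2^{-R_0}$. The same argument will apply to $\tilde X^r_i$ and $n_i$.

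Let a counter $c(t)$ start at $r(-t_0)$. Lower it by one at each proposal at a border node of $I_{c(t-)}$, and lower it to $r(t)$ whenever it would exceed $r(t)$. Deactivations do not depend on other nodes. By induction over events, the two processes therefore agree on $I_{c(t)}$ as long as $c(t)\ge0$.

The proposals that lower $c$ have intensity at most $v$, so they can be included in a Poisson process $\Pi$ of rate $v$. If $c$ becomes negative, then (5) implies $\Pi[t_1-s,t_1]>R_0+2vs$ for some $s\ge0$. The process $2^{\Pi[t_1-s,t_1]}e^{-vs}$ is a martingale in $s$ with mean one, and it would then exceed $2^{R_0}$. Doob's inequality proves the claim.

*Time change.* Define $t_0>0$ by $R_0+2v(2T+t_0)=R$, and take $r(t)=\lceil R_0+2v(2T-t)\rceil$. Hypothesis 1 gives
$$J:=\int_{-t_0}^0\frac{dt}{|I_{r(t)}|}\ge\frac1{2vA}\log\frac{R+2}{R_0+4vT+2}.$$
For $\tau\in[0,T]$, put $\epsilon(t)=\tau/(J|I_{r(t)}|)$ when $t<0$, and $\epsilon(t)=0$ otherwise. Let $h(t)=t+\int_{-t_0}^t\epsilon$. Then $t\le h(t)\le t+\tau$, and $h(t)=t+\tau$ for $t\ge0$. The function $r$ satisfies (5) with $t_1=2T$, and $r\circ h$ satisfies it with $t_1=T$.

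Compare $X'=X^{r\circ h}$ with $Y(t)=X^r(h(t))$ on $[-t_0,T]$. They have the same initial state and the same shrinking domain. The jump rates of $Y$ are those of $X'$ multiplied by $1+\epsilon(t)$. The total jump rate $\lambda(t)$ of $X'$ has mean at most $2V|I_{r(t)}|$. The relative entropy of the law of $X'$ with respect to that of $Y$, averaged over the initial state, is therefore
$$\mathbb E\int\lambda\,[\epsilon-\log(1+\epsilon)]\,dt\le V\int\epsilon^2|I_{r(t)}|\,dt=\frac{V\tau^2}{J}.$$

Given the initial state, $\tilde X^r$ is independent of $X'$ and $Y$, because it uses different nodes. By Pinsker's inequality, the laws of $(\tilde X^r_i,X'_j)$ and $(\tilde X^r_i,Y_j)$ are within total variation distance $T\sqrt{V/2J}$.

On $[0,T]$ the first pair equals $(n_i(t),n_j(t))$ and the second equals $(n_i(t),n_j(t+\tau))$, each except with probability $2^{1-R_0}$. This proves (2). ∎

### 2. Proof of Theorem 1

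Put $\ell_0=\log^*\Omega$ and $\ell_{k+1}=2^{\ell_k^3}$. Let $K$ be the largest index with $\ell_K\le\Omega$. Since $\ell_{k+1}^4\le2^{\ell_k^4}$, we have $\log^*\Omega\le K+1+\log^*(\ell_0^4)$. Hence $K\ge(1-o(1))\log^*\Omega$. Only links longer than $\ell_0$ are counted below.

For some $k<K$, the links with length in $(L,L']=(\ell_k,\ell_{k+1}]$ have total length at most $\mathcal W/K$. Call a gap between consecutive integers *covered* if one of these links passes over it. The number $N_c$ of covered gaps is at most $\mathcal W/K$.

Fix $\delta\in(0,1/2)$. Call a node *bad* if either of the following holds:

- (a) for some $d\ge1$, more than $(1-\delta)d$ of the first $d$ gaps on its right, or of those on its left, are covered;
- (b) it lies within distance $\sqrt{L'}$ of an end of a link longer than $L'$.

At most $6\mathcal W/\sqrt{L'}=o(\mathcal W/K)$ nodes satisfy (b).

To count (a), first note that each run of covered gaps is longer than $L$. So at most $(1+1/L)N_c$ nodes touch a covered gap.

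Next, take the leftmost node satisfying (a) on its right, together with a block of $d$ gaps that witnesses this. Repeat with the first such node whose right-hand gap lies beyond that block, and so on. The blocks are disjoint, and they contain the right-hand gap of every such node. They contain at most $\delta N_c/(1-\delta)\le2\delta N_c$ uncovered gaps. The left side is symmetric. Altogether there are at most
$$(1+4\delta+o(1))\,\mathcal W/K$$
bad nodes.

Let $j$ be a node that is not bad. Let $I_r$ be the interval bounded by the $(Lr+1)$th uncovered gap on each side of $j$. Since (a) fails, hypothesis 1 of Proposition 1 holds with $A=3L/\delta$. Take $R=\lfloor L'^{1/3}\rfloor$, so that $|I_{2R}|\le\sqrt{L'}\le\sqrt\Omega$ for large $\Omega$.

A link with exactly one end in $I_r$ is not longer than $L'$, since (b) fails. Its length is not in $(L,L']$ either, since it passes over an uncovered gap. So hypothesis 2 holds.

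With $R_0=L$, the logarithm in (2) is at least a constant times $L^3$. Thus
$$\mathcal D_{ij}\le2^{2-L}+O\big((\delta L)^{-1/2}\big)\qquad\text{whenever }|i-j|\ge\sqrt\Omega .$$
Since $L\ge\log^*\Omega$, this is less than $\sigma$ for large $\Omega$. Every synchronised node is therefore bad. Letting $\delta\to0$ completes the proof. ∎

## Appendix B: A network that attains the bound

Fix $\omega=\min\{s_0/8,(g-1)/2\}$. The constants $C,c$ depend only on $s_0$ and $\omega$, and $\Omega$ is large throughout.

Write $F(s)=\frac12+s-\chi(s)$. The function $\chi$ vanishes on $[-s_0,s_0]$, and $s\chi(s)\ge0$ because $F$ is $1$-Lipschitz. The master equation gives
$$du_i=[-u_i+s_i-\chi(s_i)]\,dt+dM_i .\tag{6}$$
The $M_i$ are martingales with jumps $\pm1/V$ and no common jumps. They satisfy $\mathbb E\,d\langle M_i\rangle\le2\,dt/V$.

### 1. Components

A *pool* is a set of nodes with the same input. The mean of $u$ over a pool obeys (6), with the averaged martingale. An *oscillator* consists of two pools, with variables $P,Q$ and inputs
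$$s_P=P-\omega Q+\text{coupling},\qquad s_Q=Q+\omega P .$$
The *clock* is an uncoupled oscillator whose pools have $N=\lfloor\Omega^{1/4}\rfloor$ nodes.

For a large integer $S$, set
$$\eta=S^{-8},\qquad\gamma=\eta^3,\qquad q=\eta^{-4},\qquad\kappa=\omega/8 .$$
A *relay* of height $h$, $1\le h\le S+1$, is a complete binary tree with $2^h$ leaves and root $o$. Each vertex carries an oscillator with pools of size $q$. One leaf is the *output*.

Let $\Lambda$ be $\kappa$ times the positive semidefinite graph Laplacian of the tree, with $\gamma$ added to the entry $(o,o)$. The coupling at vertex $x$ is $-(\Lambda P)_x$. Both the operator norm of $\Lambda$ and its absolute row sums are at most $\omega$.

A relay is fed by the output of another relay, with variable $P_{\rm in}$, through two single nodes.

- The *transmitter* has the same input as the pool $P_{\rm in}$. Hence $u_{\rm tr}=P_{\rm in}+\xi$, where exactly
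$$\xi(t)=\int_{-\infty}^te^{-(t-t')}\,d(M_{\rm tr}-M_{P_{\rm in}})(t').$$
- The *receiver* has input $\eta u_{\rm tr}$. At the root only, the variable $P_o$ used in all inputs is defined as the pool mean plus $\eta^2u_{\rm rec}$.

A single link, from transmitter to receiver, thus joins the two relays. Whenever $\eta|u_{\rm tr}|\le s_0$, equation (6) gives
$$\begin{aligned}dP&=[-\omega Q-\Lambda P+\gamma(P_{\rm in}+\xi)\mathbf 1_o-\chi(s_P)]\,dt+dM_P,\\ dQ&=[\omega P-\chi(s_Q)]\,dt+dM_Q.\end{aligned}\tag{7}$$
Each entry of $M_P$ or $M_Q$ has the form $\sum c_iM_i$ with $\sum c_i^2\le2\eta^4$. Different entries involve different nodes.

One relay will be fed by the clock. Its receiver has input $a\eta u_{\rm tr}$, with $a=s_0/16$, so $P_{\rm in}+\xi$ in (7) is multiplied by $a$.

We shall use one property of the saturation. If all oscillator variables entering an input have modulus at most $2$, then $|s_P-P|\le4\omega\le s_0/2$, and likewise for $Q$. Therefore
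$$\chi(s_P)\ne0\ \Longrightarrow\ P\operatorname{sign}\chi(s_P)\ge s_0/2,\qquad\text{and likewise for }Q.\tag{8}$$

A *line* with parameter $S$ consists of $m=2^S$ relays, each feeding the next. Relay $j$ has height $h_j$, where $2^{h_j-1}$ is the largest power of two dividing $j$. Note that $\sum_j2^{h_j}\le CSm$.

### 2. Layout and wire length

Define
$$S_1=\lfloor(\log^*\Omega)^{1/200}\rfloor,\qquad S_{k+1}=\min\big\{\lfloor2^{S_k/100}\rfloor,\ \lfloor\tfrac1{100}\log_2\Omega\rfloor\big\}.$$
A subscript $k$ on $m,\eta,\gamma,q$ refers to $S=S_k$.

A block of level $0$ consists of $L_0=S_1^{100}$ *ordinary* nodes. A block of level $k\ge1$ consists of a line with parameter $S_k$, with a block of level $k-1$ placed after each relay. Its size $L_k$ satisfies $L_k\ge m_kL_{k-1}$, and so $L_{k-1}\ge S_k^{100}$ for all $k\ge1$.

For $k\ge2$, each relay also feeds the first relay of the block that follows it, through a second transmitter. For $k=1$, every ordinary node of the following block has the output variable $P$ of the relay as its input.

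Let $K$ be the first level with $L_K\ge\Omega$. Place the clock and its transmitter at the left end, followed by a block of level $K$, whose first relay is fed by the clock. Cut the arrangement after $\Omega$ sites, and disconnect the last relay if it is incomplete. The remaining relays and ordinary nodes are unaffected, because feeding goes from left to right. The gain is at most $1+\omega+o(1)\le g$.

Until the cap in the definition of $S_k$ is reached, $S_{k+1}/200\ge2^{S_k/200}$. After that, at most $101$ levels are needed. Hence
$$K\le\log^*\Omega+101,\qquad k\le S_k,\qquad\sum_{l\ge k}S_l^{-b}\le CS_k^{-b}\quad(b\ge1).\tag{9}$$

Within a relay, place the receiver first, then the oscillators in the in-order of the tree, then the transmitters. The tree edges at each height span a total of $O(2^h)$ oscillator positions. The links inside a relay therefore have total length at most $Cq^3h2^h$. Summed over a line, this is at most $CS^{98}m$. A line has at most $CS^{33}m$ nodes.

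There are at most $\Omega/L_k+1$ blocks of level $k$, and $m_k\le\Omega^{1/100}$. By (9), the relays contain $o(\Omega)$ nodes in total, and their internal links have total length $o(\Omega)$. The same holds for the clock, whose links have length $O(N^3)$, and for the links that feed the first relay of each line.

The links into ordinary nodes have total length at most $CS_1^{132}\Omega=o(\Omega\log^*\Omega)$. Finally, the links between consecutive relays of a given level pass over disjoint intervals, so they contribute at most $\Omega$ per level.

Thus $\mathcal W\le(1+o(1))\Omega\log^*\Omega$, and $(1-o(1))\Omega$ nodes are ordinary. It remains to prove (4) for ordinary nodes.

### 3. Noise along a line

Write $\|k\|_*^2=\int_0^\infty(k^2+k'^2)\,dt$.

**Lemma 1.** For deterministic kernels $k_i$, $p\ge2$ and $-\infty\le t_0<t$,
$$\Big\|\sum_i\int_{t_0}^tk_i(t-t')\,dM_i(t')\Big\|_{L^p}\le Cp^{3/2}\Big(\sum_i\|k_i\|_*^2\Big)^{1/2}.$$

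*Proof.* Burkholder's inequality [18] states that $\|M\|_{L^p}\le(p-1)\|[M]\|_{L^{p/2}}^{1/2}$ for a martingale $M$ starting at zero, with quadratic variation $[M]$.

In a unit time interval, the number of jumps at a node is at most twice a Poisson variable of mean $2V$. Its $L^{p/2}$ norm is at most $CVp$. Each jump contributes $k_i^2/V^2$ to the quadratic variation, and $\sum_{d\ge0}\sup_{[d,d+1]}k_i^2\le2\|k_i\|_*^2$. The triangle inequality in $L^{p/2}$ finishes the proof. ∎

Fix an ordinary node. Its *path* is the sequence of relays leading to it from the clock. The path contains an initial part of one line at each level. Consider (7) along the path, with $\chi$, the noise and the clock input removed. Let $k_{xy}(t)$ be the response of a variable $x$ to a unit impulse in a variable $y$.

**Lemma 2.** For every variable $x$ on the path and every level $l$,
$$\sum_{y\text{ of level }l}\|k_{xy}\|_*^2\le CS_l^2/\gamma_l .$$

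*Proof.* We drop the subscript $l$. Let $R(\lambda)=(\lambda+\Lambda)^{-1}$. Each relay is stable, since its characteristic roots solve $s^2+\mu s+\omega^2=0$, with $\mu>0$ an eigenvalue of $\Lambda$. Under forcing $(f_P,f_Q)$, the Laplace transforms satisfy
$$\hat P=R\big(s+\omega^2/s\big)\big(\hat f_P-(\omega/s)\hat f_Q\big).$$

This is the classical passage from a low-pass to a band-pass filter. For $\Phi\ge0$,
$$\int_{\mathbb R}\Phi\Big(\nu-\frac{\omega^2}\nu\Big)d\nu=\int_{\mathbb R}\Phi\Big(\nu-\frac{\omega^2}\nu\Big)\frac{\omega^2}{\nu^2}\,d\nu=\int_{\mathbb R}\Phi(\nu)\,d\nu .$$
Indeed, the substitution $\nu\mapsto-\omega^2/\nu$ exchanges the first two integrals, and the two solutions $\nu$ of $\nu-\omega^2/\nu=\nu'$ have sum $\nu'$.

By Plancherel's theorem, the $L^2$ norm of the response of a $P$ variable to an impulse in either variable of an oscillator is therefore the same as in the simpler cascade
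$$\dot P=-\Lambda P+\gamma P_{\rm in}\mathbf 1_o .$$

In that cascade, $p_t=e^{-t\Lambda}$ is symmetric, non-negative and substochastic. Put $G=\Lambda^{-1}$. The identity $\Lambda\mathbf 1=\gamma\mathbf 1_o$ gives $G(x,o)=1/\gamma$. The diagonal entries of $G$ are resistances to ground, so
$$G(x,y)\le\gamma^{-1}+h/\kappa\le2/\gamma .$$
We obtain three estimates.

- (i) For real $\nu$, $|\gamma R(\mathrm i\nu)(x,o)|\le1$. Passing through a relay never increases an $L^2$ norm.
- (ii) $\sum_y\int p_t(x,y)^2dt=G(x,x)/2\le1/\gamma$.
- (iii) The input–output kernel $\gamma p_t(\text{leaf},o)$ of a relay of height $H$ has integral $1$. It is at most $\gamma2^{-H}$, because all leaves are equivalent. Its squared $L^2$ norm is thus at most $\gamma2^{-H}$.

By (i), it suffices to take $x$ in a relay $j$ of level $l$. By (i) and (ii), the sources in any one relay $j'\le j$ contribute at most $1/\gamma$ to the sum of squared $L^2$ norms.

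If $j-j'\ge2$, some relay strictly between them has height $H$ with $2^H\ge j-j'$. Use (iii) for that relay, the bound $|R(\mathrm i\nu)|\le G\le2/\gamma$ for the entries in relay $j'$, and (i) for the others. The contribution of relay $j'$ is then at most
$$2^{h_{j'}+1}\cdot\frac4{\gamma^2}\cdot\frac{\gamma}{j-j'}=\frac8\gamma\,\frac{2^{h_{j'}}}{j-j'} .$$
Relays of height $h$ are spaced $2^h$ apart. Summing the smaller of the two bounds over them gives a harmonic sum, which is at most $CS/\gamma$. There are $S+1$ heights, so the total is at most $CS^2/\gamma$.

For the $Q$ variable of an oscillator, the kernels satisfy
$$k_P'=-\omega k_Q+b,\qquad k_Q'=\omega k_P,\qquad k_P(0)k_Q(0)=0 .$$
Here $b$ is a combination of at most five $P$ kernels, with bounded coefficients. Integrating $(k_Pk_Q)'$ over $(0,\infty)$ gives
$$\omega\|k_Q\|_2^2=\omega\|k_P\|_2^2+\langle b,k_Q\rangle ,$$
and hence $\|k_Q\|_2^2\le2\|k_P\|_2^2+\omega^{-2}\|b\|_2^2$. The differential equations then bound the derivatives. Summing over $y$ proves the lemma. ∎

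### 4. The clock

Write $z=P+\mathrm iQ$ and $\chi_z=\chi(s_P)+\mathrm i\chi(s_Q)$ for the clock, so that
$$dz=(\mathrm i\omega z-\chi_z)\,dt+dM_z .$$

**Lemma 3.** We have $\mathbb E|\chi_z|\le C/(NV)$, and $\Pr(|z|\le\rho)\le C\rho$ for $\rho\ge1/N$.

*Proof.* Stationarity of $\mathbb E|z|^2$ gives
$$2\,\mathbb E[P\chi(s_P)+Q\chi(s_Q)]\le4/(NV).$$
On the event $|P|,|Q|\le2$, the bracket is at least $s_0|\chi_z|/2$, by (8). The number of active neurons in each pool is bounded by a Poisson variable of mean $NV$. So the complementary event contributes at most $Ce^{-cNV}$ to either expectation. This proves the first claim.

For the second claim we may assume $\rho\le s_0/4$. Apply the generator to $\psi(z)=(\rho^2+|z|^2)^{1/2}$, which is convex, $1$-Lipschitz and invariant under rotations. The drift contributes at least $-|\chi_z|$. Every jump contributes a non-negative second-order remainder.

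When $|z|\le\rho$, activations in the $P$ pool occur at rate at least $NV/4$ and have size $1/(NV)$. The Hessian of $\psi$ is at least $c/\rho$ on $|z|\le2\rho$. These jumps therefore contribute at least $c/(\rho NV)$. The stationary mean of the generator vanishes, so
$$\frac{c}{\rho NV}\Pr(|z|\le\rho)\le\mathbb E|\chi_z|\le\frac C{NV}.\qquad∎$$

Set $T_k=2^km_k^5$. Then $T_k\le T_{k+1}/2$ and $T_K\le\Omega^{1/18}$. Define the sinusoid
$$\zeta(t)=a\,e^{\mathrm i\omega(t+T_K)}z(-T_K),$$
which is the same for all paths. Lemma 3 and Doob's inequality give
$$\mathbb E\sup_{|t|\le T_K}|az(t)-\zeta(t)|\le C\sqrt{T_K/N}.\tag{10}$$

### 5. Comparison with a linear system

Along a fixed path, define the *reference solution* by (7) with $\chi=0$. It uses the true martingales, the true processes $\xi$ and the true clock. It starts at time $-T_K$ with $P+\mathrm iQ=\zeta(-T_K)$ at every oscillator.

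Without noise, and with input $\operatorname{Re}\zeta$, every oscillator would equal $\zeta(t)$ at all times. So the deviation of a reference variable from the corresponding component of $\zeta$ has two parts.

*The clock part.* This is the response to the forcing $\gamma_K\operatorname{Re}(az-\zeta)$ at the first root. By Lemma 2, the Cauchy–Schwarz inequality and (10), its supremum over all variables and $|t|\le T_K$ has mean at most
$$CT_K/\sqrt N\le C\Omega^{-1/20}.$$

*The noise part.* This is the response to $dM_P$, $dM_Q$ and $\gamma\xi\,dt$. With respect to $M_{\rm tr}-M_{P_{\rm in}}$, the last forcing has as kernel $\gamma$ times the convolution of $e^{-t}$ with a truncation of $k_{xo}$. The $\|\cdot\|_*$ norm of this kernel is at most $C\gamma\|k_{xo}\|_2$, and $\gamma^2\le\eta^4$.

Apply Lemmas 1 and 2 to each level and each kind of forcing, with $p=S_k$. For a variable of level at least $k$, the noise part has $L^p$ norm at most
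$$Cp^{3/2}\sum_{l\ge k}\big(\eta_l^4S_l^2/\gamma_l\big)^{1/2}=Cp^{3/2}\sum_{l\ge k}S_l^{-3}\le CS_k^{-3/2}.$$

For a variable of level $k$, the same bound holds for the supremum over a unit time interval. To see this, integrate (7), use the bound just proved for the drift, and apply Doob's inequality and Lemma 1 to the martingale.

There are at most $2^{CS_k}$ pairs consisting of a level-$k$ variable on the path and a unit interval in $[-T_k,T_k]$. Since $p=S_k$, taking the maximum over them costs only a constant factor in $L^p$.

Let $\mathcal G_k$ be the event that, for all $|t|\le T_k$ and all level-$k$ relays on the path,

- (a) the true variables satisfy $|P|,|Q|\le2$, and the feeding transmitter satisfies $\eta_k|u_{\rm tr}|\le s_0$;
- (b) every reference variable is within $2S_k^{-1/2}$ of the corresponding component of $\zeta$.

By Markov's inequality, (b) fails with probability at most $C/S_k$.

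For (a), divide time into intervals of length $1/4$. The number of proposals at a node that are alive at some time in such an interval is Poisson with mean $5V/4$. Its average over a pool exceeds $2V$ with probability at most $e^{-cq_k}$. At a single node it exceeds $S_k^2V$ with probability at most $e^{-S_k^2}$. A union bound over $2^{CS_k}$ cases shows that (a) fails with probability at most $C/S_k$.

By (9), with probability $1-o(1)$ all the events $\mathcal G_k$ hold and $|z(-T_K)|\le3$. We work on this event. On it, the reference variables of level $k$ have modulus at most $s_0/4$ for $|t|\le T_k$.

### 6. The true solution approaches the reference solution

Let $e=(e_P,e_Q)$ be the true solution minus the reference solution in a level-$k$ relay. For $|t|\le T_k$ the noise cancels, and
$$\dot e_P=-\omega e_Q-\Lambda e_P+\gamma e_{\rm in}\mathbf 1_o-\chi(s_P),\qquad\dot e_Q=\omega e_P-\chi(s_Q).$$
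Here $e_{\rm in}$ is the error in the feeding variable. It vanishes for the relay fed by the clock.

Put $m=m_k$ and $\mu=m^{-2}$. The bound on $G$ gives $\|\Lambda^{-1}\|\le8m/\gamma\le m^2$, so $\Lambda\ge\mu$. Use the norm
$$\|e\|^2=|e_P|^2+|e_Q|^2+2\mu\langle e_P,e_Q\rangle .$$
The linear terms without input contribute to $\frac d{dt}\|e\|^2$ the amount
$$-2\langle e_P,\Lambda e_P\rangle+2\mu\big(\omega|e_P|^2-\omega|e_Q|^2-\langle\Lambda e_P,e_Q\rangle\big)\le-\mu\omega\big(|e_P|^2+|e_Q|^2\big).$$

The saturation terms contribute
$$-2\langle e_P+\mu e_Q,\chi(s_P)\rangle-2\langle e_Q+\mu e_P,\chi(s_Q)\rangle ,$$
which is non-positive. Indeed, at a vertex where $\chi(s_P)\ne0$, (8) shows that $e_P$ has the sign of $\chi(s_P)$ and modulus at least $s_0/4$, while $\mu|e_Q|\le3\mu<s_0/4$. The argument for $Q$ is the same.

The input contributes at most $C\gamma|e_{\rm in}|\,\|e\|$. Number the level-$k$ relays on the path by $j=1,2,\dots$, and put $\beta=\omega/(4m^2)$. We have shown that, almost everywhere,
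$$\frac d{dt}\|e_j\|\le-\beta\|e_j\|+\|e_{j-1}\|,$$
where $\|e_0\|$ denotes the modulus of the error feeding the line.

The sum $Y=\sum_{j\ge1}(\beta/2)^j\|e_j\|$ therefore satisfies
$$\dot Y\le-\tfrac\beta2Y+\tfrac\beta2\|e_0\| .$$
Also $Y(-T_k)\le C\beta\sqrt m\le1$.

Let $\varepsilon_k$ be the largest output error at level $k$ during $[-T_k/2,T_k]$, and put $\varepsilon_{K+1}=0$. Since $2(2/\beta)^m\le e^{m^2}$ and $T_k\le T_{k+1}/2$,
$$\varepsilon_k\le e^{m_k^2}\big(e^{-\omega2^km_k^3/16}+\varepsilon_{k+1}\big).$$
The $m_k$ are non-decreasing, so
$$\varepsilon_1\le\sum_{k\ge1}\exp\big(km_k^2-\omega2^km_k^3/16\big)=o(1).$$

Together with (b), this shows that the input $s_i$ of an ordinary node satisfies
$$\sup_{-T_1/2\le t\le T_1}|s_i(t)-\operatorname{Re}\zeta(t)|\longrightarrow0\quad\text{in probability},\tag{11}$$
uniformly over ordinary nodes.

### 7. Proof of Theorem 2

By (6),
$$u_i(t)=\int_{-\infty}^te^{-(t-t')}\big[F(s_i(t'))-\tfrac12\big]dt'+\int_{-\infty}^te^{-(t-t')}dM_i(t').$$
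Put $Z=\zeta(0)/(1+\mathrm i\omega)$. The function $F$ is bounded, $T_1\to\infty$, and $|\zeta|\le s_0$ with probability $1-o(1)$. By (3) and (11), the first integral minus $\operatorname{Re}(Ze^{\mathrm i\omega t})$ tends to zero in probability, uniformly on $[0,2T]$.

Since $T$ is a multiple of the period, for $0\le\tau\le T$ we obtain
$$\frac2T\int_0^Tu_i(t+\tau)e^{-\mathrm i\omega t}dt=Ze^{\mathrm i\omega\tau}+w+w'.$$
Here $w'\to0$ in probability. The term $w$ comes from $M_i$, and the martingale isometry gives $\mathbb E|w|^2\le8/(VT)$.

By Lemma 3, for each fixed $\rho>0$,
$$\mathbb E\Big|e^{\mathrm i\phi_i(\tau)}-e^{\mathrm i(\arg Z+\omega\tau)}\Big|\le2\Pr(|Z|\le\rho)+\frac{2\,\mathbb E|w|}\rho+o(1)\le C\rho+\frac C{\rho\sqrt{VT}}+o(1).$$
Take $\rho=(VT)^{-1/4}$. The variable $Z$ is the same for all ordinary nodes, so applying this estimate to $\phi_i(0)$ and $\phi_j(\tau)$ proves (4). ∎

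## Appendix C: Networks with gain below one

*Proof of Theorem 3.* Choose an integer $r\ge1$ with $4V(1+2T)g^{r+1}<\sigma$. Let $B_j$ be the set of nodes from which $j$ can be reached along at most $r$ links. Build a stationary process on $B_j$ from the true proposals, treating all other nodes as empty. Denote its inputs by $s'_l$.

Let $Vd_l$ be the expected number of living proposals at node $l$ that were accepted in exactly one of the two processes. Always $d_l\le1$. For $l\in B_j$,
$$d_l=\mathbb E|F(s_l)-F(s_l')|\le\sum_{l'}|W_{ll'}|\,d_{l'} .$$
Iterating gives $d_j\le g^{r+1}$. The two processes therefore agree at $j$ throughout $[0,2T]$, except with probability $V(1+2T)g^{r+1}$.

If $B_i\cap B_j=\emptyset$, the processes built on these two sets are independent and stationary. Their joint law is unchanged when one of them is shifted in time, so $\mathcal D_{ij}<\sigma$. Hence every synchronised node is joined to a node at distance at least $\sqrt\Omega$ by at most $2r$ links, ignoring their directions.

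Put $b=\Omega^{1/(5r)}$, which is at least $2$ for large $\Omega$. Suppose that, for each $k=0,\dots,2r-1$, no link longer than $b^{k+1}/2$ has an end within distance $b^k$ of $j$. By induction, $k$ links starting from $j$ stay within distance $b^k$. Since $b^{2r}<\sqrt\Omega$, node $j$ is not synchronised.

For a given $k$, there are at most $2\mathcal W/b^{k+1}$ such links. Each has at most $6b^k$ nodes within distance $b^k$ of its ends. Summing over $k$ gives $\mathcal N\le24r\,\mathcal W/b$, which proves the theorem with $\alpha=1/(5r)$. ∎
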